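\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\diag}{diag}

\title{\bf Latent MultiFun-DAG: Bilinear Edges Identify the Whole Hidden Causal Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

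\begin{document}
\maketitle

\begin{abstract}
In a multivariate functional directed acyclic graph (MultiFun-DAG), each node carries several curves and each edge is a bilinear function-to-function regression. The existing theory of this model assumes that all nodes are observed and have equal noise variances. This paper shows that the bilinear form of the edges can replace both assumptions. Suppose that the noise is separable, and that the numbers of curves and basis functions per node exceed explicit polynomial bounds. Then, for almost all parameters, the covariance of the observed nodes determines the number of hidden nodes, every directed edge, and all coefficients up to a choice of coordinates in the hidden nodes. The only graphical requirement is that each hidden node have at least two children, which may themselves be hidden, and this requirement is necessary. In particular, two observed Gaussian nodes can reveal a hidden network of any depth and density. The proof finds the nodes as families of low-rank matrices in a tangent space of the model. A penalized estimator recovers the graph consistently, with no prior bound on the number of hidden nodes.
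\end{abstract}

\section{Introduction}

A directed acyclic graph (DAG) describes a causal system by letting each variable depend on its parents and on a noise term of its own. In many systems a variable is a collection of curves, such as the speed profiles of all the lanes of a road. \citet{lan} introduced MultiFun-DAG for such data. They expand the $L$ curves of a node in $K$ basis functions, and let each edge act by a Kronecker product of an $L\times L$ and a $K\times K$ matrix. They prove that the graph is identifiable when all nodes are observed and all noise variances are equal.

Their motivation is root cause analysis, which raises three difficulties. (1) \textbf{Hidden causes}: sensors usually record symptoms, and the causes need not be measured. (2) \textbf{Depth}: one hidden cause may act through others, far from any sensor. (3) \textbf{Unequal noise}: nodes measured in different units have no reason to share a variance. For scalar Gaussian nodes these difficulties cannot be overcome in general. Two observed variables supply three covariances, whatever network lies behind them. Vector nodes with unrestricted edge matrices are no better, since a single edge in either direction fits every covariance of two nodes.

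A bilinear edge, however, has only $L^2+K^2-1$ parameters, while a covariance block has $L^2K^2$ entries. Moreover, a product of Kronecker products is a Kronecker product, whereas a sum usually is not. The covariance may therefore retain a record of the separate paths that produced it. This suggests three questions. (1) Can the hidden nodes be counted and told apart? (2) Can the edges among them be recovered and oriented? (3) Can this be done from samples? We answer them as follows.
\begin{itemize}
\item We prove that, for $L$ and $K$ above explicit bounds, the observed covariance generically identifies the entire model among all DAGs whose hidden nodes have at least two children (Theorem~\ref{thm:main}). The bound on $L$ is linear in the size of the graph.
\item We show that the two-children condition is necessary, and that $L$ must grow with the graph when the number of observed nodes is fixed (Proposition~\ref{prop:nec}). Without hidden nodes, $L,K\ge2$ suffice (Proposition~\ref{prop:obs}).
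\item We give an estimator that recovers the graph consistently and estimates the causal effects among observed nodes at the parametric rate (Theorem~\ref{thm:cons}).
\end{itemize}

\section{Related Work}

\subsection{DAG identification with hidden nodes}

Results for linear models can be grouped by the information they use.

\textbf{Covariance-based methods} restrict the way hidden nodes are attached to observed ones. \citet{dongA,dongB} use rank constraints and require enough pure children, that is, children with no parents outside a given group. \citet{zhang} use dedicated indicators and obtain the latent graph up to Markov equivalence. When every node is observed, equal variances \citep{peters} or suitable equalities between edge weights \citep{boege} identify the DAG itself. Proposition~\ref{prop:obs} is in the spirit of the latter result.

\textbf{Non-Gaussian methods} can allow more general graphs. For these models, \citet{saleh} and \citet{dai} found the condition under which no hidden node is redundant. In a DAG it is the two-children condition used here. It determines the number of hidden nodes but not the graph: unique recovery needs further conditions \citep{adams}, and \citet{dai} describe the remaining equivalence classes. With bilinear edges we obtain a single graph under the two-children condition, using second moments only.

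Our proof borrows a strategy from the theory of tensor decompositions \citep{chiantini}: show that the tangent space at a generic point determines the decomposition, and verify this at a special point. Here the summands share parameters along the graph, and the verification needs a second-order argument.

\subsection{Functional graphical models}

Directed functional graphs have been identified through nonlinearity \citep{lee}, non-Gaussianity \citep{zhou,roy,yang}, equal variances \citep{lan}, and an ordering of conditional covariance norms \citep{litan}; see \citet{ni} for a review. These results concern graphs whose nodes are all measured. Bilinear regression \citep{hoff} was adopted by \citet{lan} as a structured and stable parametrization. We know of no earlier use of it to identify hidden causal structure.

\section{Proposed Model}

\subsection{Multi-functional DAG with hidden nodes}

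Let $\G=(\mathcal V,\mathcal E)$ be a DAG with $P$ nodes, of which $m\ge1$ are observed and $H=P-m$ are hidden. Its size is $n=P+|\mathcal E|$. We write $\ch(s)$ for the set of children of $s$, and call a node without parents a source. Every node $s$ carries $L$ curves $\mu_{sl}=\sum_{k=1}^K x_{slk}\phi_{sk}$, where the functions $\phi_{sk}$ are orthonormal. As in \citet{lan}, bilinear regression gives the following equations for the coefficient vectors $x_s\in\R^L\otimes\R^K$:
\begin{equation}\label{eq:sem}
x_c=\sum_{s:\,s\to c}C_{cs}x_s+\xi_c,\qquad C_{cs}=A_{cs}\otimes B_{cs},\qquad \xi_c\sim\mathcal N(0,\Omega_c),\quad \Omega_c=U_c\otimes V_c .
\end{equation}
The noises are independent. The factors $A_{cs},U_c$ are $L\times L$, and $B_{cs},V_c$ are $K\times K$. All are unknown, and we collect them in $\theta$. The equal-variance model is the case $\Omega_c=\omega_0^2I$. Only covariances are used below, so normality is not essential.

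Let $T_s\in\R^{mLK\times LK}$ be the total effect of $x_s$ on the observed nodes. Let $J_s$ be the inclusion of the block of $s$ if $s$ is observed, and zero otherwise. The covariance $\Sigma=\Sigma_\G(\theta)$ of the observed coefficients is given by
\begin{equation}\label{eq:T}
T_s=J_s+\sum_{c\in\ch(s)}T_cC_{cs},\qquad \Sigma_s=T_s\Omega_sT_s^T,\qquad \Sigma=\sum_{s\in\mathcal V}\Sigma_s .
\end{equation}

In \citet{lan}, each curve is recorded with white noise at more than $K$ time points. The smallest eigenvalue of its covariance is then the variance of that noise, and the $K$ leading eigenvectors span the sampled basis. The recordings thus determine $\Sigma$ up to a choice of basis at each observed node, and such a choice preserves the form of \eqref{eq:sem}. We therefore treat $\Sigma$ as the observable quantity.

\subsection{Non-identifiability and equivalence class}

The names and internal coordinates of hidden nodes can never be recovered.

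\begin{definition}\label{def:eq}
Two models $(\G,\theta)$ and $(\G',\theta')$ are \emph{equivalent} if, after the hidden nodes are renamed, $\G'=\G$ and
\[
C'_{cs}=g_c^{-1}C_{cs}g_s,\qquad \Omega'_s=g_s^{-1}\Omega_sg_s^{-T},
\]
where each $g_s$ is an invertible Kronecker product and $g_s=I$ for observed $s$.
\end{definition}

Equivalent models satisfy $T'_s=T_sg_s$ and $\Sigma'_s=\Sigma_s$. They predict the same observed distribution under every intervention on observed nodes. After removing these changes of coordinates, and the scale shared by the two factors of each Kronecker product, the parameter count is
\begin{equation}\label{eq:d}
d(\G)=(|\mathcal E|-H)(L^2+K^2-1)+P\Big\{\tbinom{L+1}{2}+\tbinom{K+1}{2}-1\Big\}.
\end{equation}
We use this count for graphs that satisfy the following condition, which we call \emph{reduced}.

\begin{condition}\label{c:red}
Every hidden node has at least two children, observed or hidden.
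\end{condition}

A parameter $\theta$ is \emph{admissible} if it is real and all $U_s,V_s$ are positive definite. It is \emph{generic} if its free entries are algebraically independent over $\Q$. Lebesgue-almost every admissible parameter is generic.

\subsection{Regularized estimation}

From $N$ samples, let $\hat\Sigma$ be any estimator with $\hat\Sigma-\Sigma=O_p(N^{-1/2})$, such as the sample covariance of the observed coefficients. Let $(\hat\G,\hat\theta)$ minimize, to within $1/N$, the score
\begin{equation}\label{eq:score}
\|\hat\Sigma-\Sigma_{\G'}(\theta')\|_F^2+\lambda_N\,d(\G').
\end{equation}
The minimization is over all reduced DAGs $\G'$ with the given observed nodes and all admissible $\theta'$. The number of hidden nodes is not bounded.

\section{Theoretical Properties}

Without hidden nodes, a short argument shows that equal variances are unnecessary.

\begin{proposition}\label{prop:obs}
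Let $H=0$ and $L,K\ge2$, and let $\theta$ be admissible and generic. Every admissible model without hidden nodes that has the same covariance has the same matrices $C_{cs}$ and $\Omega_s$, where $C_{cs}=0$ for a missing edge.
\end{proposition}
\begin{proof}See Appendix~\ref{a:props}.\end{proof}

With hidden nodes, the nodes must be large enough to carry the information.

\begin{condition}\label{c:size}
$L\ge 20n$ and $K\ge 7mnL^2$.
\end{condition}

\begin{theorem}[Identifiability]\label{thm:main}
Let $\G$ satisfy Conditions~\ref{c:red} and~\ref{c:size}, and let $\theta$ be admissible and generic. Let $\G'$ be a reduced DAG of any size with the same observed nodes, and let $\theta'$ be admissible with $\Sigma_{\G'}(\theta')=\Sigma_\G(\theta)$. Suppose that
\[
\text{(a) $\theta'$ is generic,}\qquad\text{or}\qquad\text{(b) $d(\G')\le d(\G)$.}
\]
Then $(\G',\theta')$ is equivalent to $(\G,\theta)$.
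\end{theorem}
\begin{proof}See Appendix~\ref{a:main}.\end{proof}

Part (a) is generic identifiability. Part (b) allows the competing parameters to be finely tuned, and says that the truth is the unique most parsimonious explanation of $\Sigma$. Some proviso of this kind is unavoidable, since one can always add an edge of weight zero. The noise itself need not be generic.

\begin{corollary}
Under Conditions~\ref{c:red} and~\ref{c:size}, fix any positive definite $U_s,V_s$, for instance those of the equal-variance model. Then Theorem~\ref{thm:main}(b) holds for almost all edge factors.
\end{corollary}
\begin{proof}
The set of admissible $\theta$ for which the conclusion fails is null. It is invariant under Kronecker changes of coordinates at all nodes, including the observed ones. These changes act transitively on the noise factors and linearly on the edge factors. By Fubini's theorem one section of the set with fixed noise factors is null, and hence all are.
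\end{proof}

Three lemmas lead to Theorem~\ref{thm:main}. All assume Conditions~\ref{c:red} and~\ref{c:size}, and all allow complex parameters. Let $\calT_\theta$ be the image of the differential $d\Sigma_\theta$. It is a linear space of symmetric matrices. A direction $\dot\theta$ is \emph{temporal} if all $\dot A_{cs}$ and $\dot U_s$ vanish. It is \emph{trivial} if
\begin{equation}\label{eq:triv}
\begin{aligned}
\dot A_{cs}&=A_{cs}F_s-F_cA_{cs}+\kappa_{cs}A_{cs},&\qquad \dot U_s&=-F_sU_s-U_sF_s^T+\kappa_sU_s,\\
\dot B_{cs}&=B_{cs}\Gamma_s-\Gamma_cB_{cs}-\kappa_{cs}B_{cs},& \dot V_s&=-\Gamma_sV_s-V_s\Gamma_s^T-\kappa_sV_s,
\end{aligned}
\end{equation}
for scalars $\kappa$ and matrices $F_s,\Gamma_s$ that vanish at observed nodes. Trivial directions are tangent to equivalence classes, so they leave each $\Sigma_s$ unchanged. The first lemma concerns a point $\theta_0$, constructed in Appendix~\ref{a:set}, at which all factors are diagonal.

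\begin{lemma}[Rigidity]\label{l:rigid}
If the matrix $d\Sigma_{\theta_0}(\dot\theta)$ has rank at most $3L$, then $\dot\theta$ is the sum of a trivial and a temporal direction. For all $\theta$ near $\theta_0$, the kernel of $d\Sigma_\theta$ consists of the trivial directions, and $\dim\calT_\theta=d(\G)$.
\end{lemma}

\begin{lemma}[Nodes]\label{l:nodes}
For generic $\theta$, the matrices of rank at most $L$ in $\calT_\theta$ are exactly
\[
\nu_s(z)=T_s(U_s\otimes zz^T)T_s^T,\qquad s\in\mathcal V,\quad z\in\C^K .
\]
Their spans $W_s=\{T_s(U_s\otimes S)T_s^T:S=S^T\}$ form a direct sum.
\end{lemma}

Two generic models with the same covariance have the same tangent space. Lemma~\ref{l:nodes} then matches their nodes and splits $\Sigma$ into its summands. To find the edges, put $\Psi(\theta)=(\Sigma_s)_{s\in\mathcal V}$ and write $X\odot Y=XY^T+YX^T$. For $i\ne j$, let $\calZ_{ji}(\theta)$ be the space of $Z\in\C^{L\times L}$ for which the image of $d\Psi_\theta$ contains the tuple with $\{T_j(Z\otimes E_{12})\}\odot T_i$ in position $i$ and zeros elsewhere. Here $E_{12}$ is a $K\times K$ matrix unit.

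\begin{lemma}[Edges]\label{l:edges}
Let $\theta$ be generic.

(a) $\calZ_{ji}(\theta)=\C A_{ji}U_i$ if $i$ is a source and $j\in\ch(i)$. Otherwise $\calZ_{ji}(\theta)=0$.

(b) For every $s$, the map $(X_c)\mapsto\sum_{c\in\ch(s)}T_c(A_{cs}\otimes X_c)$ is injective.
\end{lemma}
\begin{proof}[Proofs of Lemmas~\ref{l:rigid}--\ref{l:edges}]See Appendices~\ref{a:rigid}--\ref{a:edges}.\end{proof}

Condition~\ref{c:red} is necessary, and Condition~\ref{c:size} cannot be replaced by a fixed bound on $L$.

\begin{proposition}[Necessity]\label{prop:nec}
Let $\theta$ be admissible and generic. A childless hidden node can be deleted without changing $\Sigma$. If there is no such node, then infinitely many inequivalent admissible parameters on $\G$ give the covariance $\Sigma$ in each of the following cases:

(a) some hidden node has exactly one child;

(b) $\G$ is reduced and $2m^2L^2<n$, whatever the value of $K$.
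\end{proposition}
\begin{proof}See Appendix~\ref{a:props}.\end{proof}

\begin{theorem}[Consistency]\label{thm:cons}
Let $(\G,\theta)$ be as in Theorem~\ref{thm:main}, and let $\lambda_N\to0$ and $N\lambda_N\to\infty$. With probability tending to one, $\hat\G=\G$ up to the names of the hidden nodes. For observed nodes $s$ and $c$, the direct effect $C_{cs}$ and the total effect $T_s$ are estimated with error $O_p(N^{-1/2})$.
\end{theorem}
\begin{proof}See Appendix~\ref{a:cons}.\end{proof}

\section{Illustrative cases}

\textbf{A distant root cause.} Take nodes $1,\dots,P$ with all edges $i\to i+1$ and $i\to i+2$, and observe only the last two nodes. All but two of the hidden nodes have no observed child, and the root is about $P/2$ steps from the nearest sensor. The graph is reduced and $n<3P$. Thus $L=60P$ curves and $K=O(P^3)$ basis functions identify the whole chain of causes.

\textbf{A network of confounders.} Observe two nodes joined by an edge. Add $H$ hidden nodes that each point to both, and place an arbitrary DAG on the hidden nodes. There is no instrument, adjustment set or pure child. With scalar nodes, the edges among the hidden nodes can be absorbed into the other weights. All $2^{\Theta(H^2)}$ such graphs then give the same observed distributions, even with non-Gaussian noise. Under Condition~\ref{c:size}, Theorem~\ref{thm:main} distinguishes all of them and identifies the confounded effect.

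\section{Conclusion}

Bilinear edges make the hidden part of a multivariate functional DAG identifiable from covariances, under a graphical condition that cannot be weakened. The result has several limits. The noise is separable, and all nodes have the same finite dimensions $L$ and $K$. The bounds in Condition~\ref{c:size} are not optimized and exceed the sizes met in current applications. For fixed $m$, the smallest sufficient $L$ lies between the orders $\sqrt n$ and $n$. Finally, we give no efficient method for minimizing \eqref{eq:score}. Sharper bounds and a practical algorithm are the natural next steps.

\begin{thebibliography}{99}
\bibitem[Adams et al.(2021)]{adams} Adams, J., Hansen, N. R., and Zhang, K. (2021). Identification of partially observed linear causal models: graphical conditions for the non-Gaussian and heterogeneous cases. \emph{NeurIPS}.
\bibitem[Boege et al.(2024)]{boege} Boege, T., Kubjas, K., Misra, P., and Solus, L. (2024). Colored Gaussian DAG models. arXiv:2404.04024.
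\bibitem[Chiantini and Ottaviani(2012)]{chiantini} Chiantini, L. and Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. \emph{SIAM J. Matrix Anal. Appl.}, 33.
\bibitem[Dai et al.(2026)]{dai} Dai, H., Albrecht, I., Spirtes, P., and Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780.
\bibitem[Dong et al.(2023)]{dongA} Dong, X. et al. (2023). A versatile causal discovery framework to allow causally-related hidden variables. arXiv:2312.11001.
\bibitem[Dong et al.(2024)]{dongB} Dong, X. et al. (2024). On the parameter identifiability of partially observed linear causal models. arXiv:2407.16975.
\bibitem[Heintz and Schnorr(1980)]{heintz} Heintz, J. and Schnorr, C.-P. (1980). Testing polynomials which are easy to compute. \emph{STOC}.
\bibitem[Hoff(2015)]{hoff} Hoff, P. D. (2015). Multilinear tensor regression for longitudinal relational data. \emph{Ann. Appl. Stat.}, 9.
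\bibitem[Lan et al.(2024)]{lan} Lan, T., Li, Z., Lin, J., Li, Z., Bai, L., Li, M., Tsung, F., Zhao, R., and Zhang, C. (2024). MultiFun-DAG: multivariate functional directed acyclic graph. arXiv:2404.13836.
\bibitem[Lee and Li(2022)]{lee} Lee, K.-Y. and Li, L. (2022). Functional structural equation model. \emph{J. R. Stat. Soc. B}, 84.
\bibitem[Li and Tan(2026)]{litan} Li, K. and Tan, R. (2026). Functional causal discovery via conditional covariance ordering. arXiv:2609.27256.
\bibitem[Ni(2026)]{ni} Ni, Y. (2026). Causal discovery beyond conditional independence: identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543.
\bibitem[Peters and B\"uhlmann(2014)]{peters} Peters, J. and B\"uhlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika}, 101.
\bibitem[Roy et al.(2023)]{roy} Roy, S., Wong, R. K. W., and Ni, Y. (2023). Directed cyclic graph for causal discovery from multivariate functional data. arXiv:2310.20537.
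\bibitem[Salehkaleybar et al.(2020)]{saleh} Salehkaleybar, S., Ghassami, A., Kiyavash, N., and Zhang, K. (2020). Learning linear non-Gaussian causal models in the presence of latent variables. \emph{J. Mach. Learn. Res.}, 21.
\bibitem[Yang et al.(2024)]{yang} Yang, T.-L., Lee, K.-Y., Zhang, K., and Suzuki, J. (2024). Functional linear non-Gaussian acyclic model for causal discovery. arXiv:2401.09641.
\bibitem[Zhang et al.(2026)]{zhang} Zhang, S., Chen, Y., and Moustaki, I. (2026). Data-driven learning of directed acyclic graphs in Gaussian linear structural equation models with latent variables. arXiv:2610.27873.
\bibitem[Zhou et al.(2023)]{zhou} Zhou, F., He, K., Wang, K., Xu, Y., and Ni, Y. (2023). Functional Bayesian networks for discovering causality from multivariate functional data. \emph{Biometrics}, 79.
\end{thebibliography}

\appendix
\section{Proofs of the theoretical properties}

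Appendix~\ref{a:set} fixes the notation. The later proofs use four elementary lemmas, collected in Appendix~\ref{a:minor}, which depend only on that notation.

\subsection{Notation and the diagonal point}\label{a:set}

We work over $\C$, and transposes are not conjugated. A symmetric matrix $M$ \emph{vanishes modulo} a subspace $S$ if $\omega^TM\omega'=0$ whenever $\omega$ and $\omega'$ annihilate $S$. The following facts hold over any field of characteristic zero.
\begin{itemize}
\item If $x,y$ are vectors and $x\odot y$ vanishes modulo $S$, then $x\in S$ or $y\in S$.
\item Let $Q$ be an injective matrix. Then $M$ vanishes modulo $\ran Q$ if and only if $M=Q\odot Y$ for some $Y$. Also, $Q\odot Y=0$ if and only if $Y=Q\Lambda$ with $\Lambda$ skew-symmetric.
\end{itemize}
The properties of $\theta$ asserted in Lemmas~\ref{l:nodes} and~\ref{l:edges} define constructible sets over $\Q$, by Chevalley's theorem. If such a set contains a nonempty Euclidean open set, it contains every generic point. It therefore suffices to prove these properties near $\theta_0$.

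\textbf{The scalar model.} Let $\alpha=(a_{cs},u_s)$ be $n$ indeterminates, one for each edge and node, and let $\F=\C(a)$. Let $\iota_s\in\C^m$ be the unit vector of $s$ if $s$ is observed, and zero otherwise. For $\beta=(b_{cs},v_s)\in\C^n$ with nonzero coordinates, define
\[
t_s=\iota_s+\sum_{c\in\ch(s)}a_{cs}b_{cs}t_c\in\F^m,\qquad \sigma(\alpha,\beta)=\sum_su_sv_s\,t_st_s^T .
\]
Let $\calP_{r\to s}$ be the complex span of the monomials $\prod_{e\in p}a_e$ over the directed paths $p$ from $r$ to $s$. Thus $\calP_{s\to s}=\C$. Let $\calP_r\subset\F^m$ consist of the vectors whose coordinate $o$ lies in $\calP_{r\to o}$ for every observed $o$. Put
\[
\calQ_r=\C\iota_r+\sum_{c\in\ch(r)}\C a_{cr}t_c ,\qquad\text{so that}\qquad t_r\in\calQ_r\subset\calP_r .
\]
For vectors over $\F$, ``parallel'' means linearly dependent over $\F$, and ``constant'' means having entries in $\C$.

\textbf{The point $\theta_0$.} Choose $\alpha_1,\dots,\alpha_L$ and $\beta^{(1)},\dots,\beta^{(nL+1)}$ in $\C^n$, with all their coordinates algebraically independent over $\Q$. Condition~\ref{c:size} gives $K\ge(nL+1)(6mL+1)$. Split $\{1,\dots,K\}$ into $nL+1$ groups, each with more than $6mL$ members, and put $\beta^k=\beta^{(i)}$ for $k$ in group $i$. At $\theta_0$ all factors are diagonal. The $l$-th diagonal entries of the $A_{cs},U_s$ form $\alpha_l$, and the $k$-th diagonal entries of the $B_{cs},V_s$ form $\beta^k$.

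Write $t_s^k$ for $t_s$ at $\beta^k$. Let $\bt_s=\diag(t_s^1,\dots,t_s^K)$, an $mK\times K$ matrix over $\F$. Then $T_s=\bigoplus_l\bt_s(\alpha_l)$. By Lemma~\ref{l:path}, each $\bt_s$ is injective, and
\begin{equation}\label{eq:disj}
\ran\bt_r\cap\ran\bt_s=0\qquad(r\ne s).
\end{equation}

\textbf{Derivatives at $\theta_0$.} Divide matrices of order $mLK$ into $m\times m$ blocks, indexed by pairs of cells $(l,k)$. Changes of $B,V$ affect only blocks with $l=l'$, and changes of $A,U$ affect only blocks with $k=k'$. Differentiating \eqref{eq:T} in a temporal direction gives $\dot\Sigma_s=\bigoplus_l(u_sM_s)(\alpha_l)$, where
\begin{equation}\label{eq:der}
M_s=\bw_s\odot\bt_s,\qquad \bw_s=\dot\bt_sV_s+\tfrac12\bt_s\dot V_s,\qquad \dot\bt_s=\sum_{c\in\ch(s)}a_{cs}(\bt_c\dot B_{cs}+\dot\bt_cB_{cs}).
\end{equation}
The blocks $\dot t_s^{kk'}$ and $w_s^{kk'}$ of $\dot\bt_s$ and $\bw_s$ lie in $\calP_s$, and
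\[
M_s^{kk'}=w_s^{kk'}(t_s^{k'})^T+t_s^k(w_s^{k'k})^T .
\]
We identify a temporal tangent vector $M$ with the polynomial matrix $M(\alpha)=\sum_su_sM_s$. Its block $(k,k')$ involves only the $(k,k')$ and $(k',k)$ entries of $\dot B,\dot V$, which are at most $2n$ numbers. This count lets us apply Lemma~\ref{l:transfer}. Finally, the trivial direction given by matrices $\Gamma_s$ has $\dot\bt_s=\bt_s\Gamma_s$.

\subsection{Proof of Lemma~\ref{l:rigid}}\label{a:rigid}

Let $M=d\Sigma_{\theta_0}(\dot\theta)$ have rank at most $3L$.

\textbf{Step 1: the off-diagonal entries of $\dot A,\dot U$.} Fix $l\ne l'$. The submatrix of $M$ with rows $(l,\cdot)$ and columns $(l',\cdot)$ is block diagonal. Its $k$-th block is the value at $\beta^k$ of one polynomial matrix, given by \eqref{eq:der} with the two Kronecker factors exchanged. Each value is repeated more than $3L$ times, so all the values are zero. By Lemma~\ref{l:transfer} the polynomial is zero, and so is the coefficient of each $v_s$ in it. By Lemma~\ref{l:rest}(b), we may subtract a trivial direction and assume that $\dot A,\dot U$ are diagonal. Denote their $l$-th entries by $\dot\alpha_l$. Now $M=\bigoplus_lM^{(l)}$.

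\textbf{Step 2: reduction to the scalar model.} Let $D_l$ be the derivative in $\alpha$ at $\alpha_l$ in the direction $\dot\alpha_l$. Consider vectors $z\in\C^K$ supported on group $i$. Requiring $M^{(l)}(y\otimes z)=0$ for all $l$ and all $y\in\C^m$ imposes at most $m\sum_l\operatorname{rank}M^{(l)}\le3mL$ linear conditions on $z$. The solutions form a subspace of dimension more than half the size of the group. Such a subspace is not isotropic, so some solution has $z^Tz=1$. Compress each $M^{(l)}$ by this $z$, and put $\dot\beta=(z^T\dot B_{cs}z,\,z^T\dot V_sz)$. For $\beta=\beta^{(i)}$ we obtain
\begin{equation}\label{eq:flex}
D_l\sigma(\cdot,\beta)+\partial_{\dot\beta}\sigma(\alpha_l,\beta)=0\qquad(l=1,\dots,L).
\end{equation}
By Lemma~\ref{l:transfer}, one of the $nL+1$ points $\beta^{(i)}$ is generic over the field generated by all the $\alpha_l$ and $\dot\alpha_l$. Hence \eqref{eq:flex} has a solution $\dot\beta$ for every $\beta$ in a nonempty Zariski open set. Inside this set choose a grid of $2^n$ points, in which each coordinate takes two nonzero rational values. Fix a solution at each grid point. To \emph{switch} a coordinate is to replace it by its other value.

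Let $x_{cs,l}$ and $x_{s,l}$ be the coordinates of $\dot\alpha_l$ divided by those of $\alpha_l$. At a grid point put
\[
\dot t_s=\partial_{\dot\beta}t_s,\qquad w_s=v_s\dot t_s+\tfrac12\dot v_st_s,\qquad \zeta_{s,l}=D_lt_s+\tfrac12x_{s,l}\,t_s(\alpha_l).
\]
Then \eqref{eq:flex} says that $\sum_su_s\,t_s\odot(v_s\zeta_{s,l}+w_s)=0$ at $\alpha_l$.

\textbf{Step 3: separating the nodes.} Switch $v_r$ to $v'_r$, mark the new quantities by primes, and subtract. With $\delta_s=(w_s-w'_s)/(v'_r-v_r)\in\calP_s$, we get
\begin{equation}\label{eq:sep}
u_r\,t_r\odot\zeta_{r,l}=\sum_su_s\,t_s\odot\delta_s\qquad\text{at }\alpha_l,\text{ for every }l.
\end{equation}
The right side involves $2n$ numbers and vanishes modulo $t_r$ at every $\alpha_l$. By Lemma~\ref{l:transfer} it does so identically. Take the coefficient of $u_s$ for $s\ne r$. Lemma~\ref{l:path} gives $\delta_s=\lambda_st_r$ with $\lambda_s\in\calP_{s\to r}$.

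Suppose that $\lambda_s\neq0$. Then $s$ is a proper ancestor of $r$. Switch the weight $b$ of one edge leaving $s$, and derive \eqref{eq:sep} again, with quantities $\tilde t_s,\tilde\lambda_s$. Neither $t_r$ nor the left side changes. The two right sides involve $4n$ numbers and agree at every $\alpha_l$, so they agree identically. Their coefficients of $u_s$ give $\lambda_st_s=\tilde\lambda_s\tilde t_s$, contrary to Lemma~\ref{l:path}(c).

Thus $\delta_s=0$ for $s\ne r$. Writing $\rho_r$ for $\delta_r$, we have $\zeta_{r,l}=\rho_r(\alpha_l)$. The equality $w_s=w'_s$ gives $\dot t_s-\dot t'_s\in\C t_s$ for all $s\ne r$. Applied to the children of $r$, this shows that $\dot t_r$ and $\dot t'_r$ are both congruent to $\sum_ca_{cr}b_{cr}\dot t_c$ modulo $\calQ_r$. Hence
\[
\rho_r\in-\sum_{c\in\ch(r)}a_{cr}b_{cr}\dot t_c+\calQ_r .
\]
If $r$ has a parent, then Lemma~\ref{l:rest}(a), applied to $\dot\beta-\dot\beta'$ at that parent, also gives $\dot t_r-\dot t'_r\in\C t_r$. In that case $\rho_r\in-\dot t_r+\C t_r$. Every child has a parent, so for all $r$,
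\begin{equation}\label{eq:rho}
\rho_r-\sum_{c\in\ch(r)}a_{cr}b_{cr}\rho_c\in\calQ_r .
\end{equation}

\textbf{Step 4: separating the edges.} Put $\psi_{cr,l}=x_{cr,l}+\frac12x_{r,l}-\frac12x_{c,l}$. Evaluate \eqref{eq:rho} at $\alpha_l$ and use the recursion for $t_r$. There are constants $\gamma_0,\gamma_c$, independent of $l$, such that
\[
\tfrac12x_{r,l}\,\iota_r+\sum_ca_{cr}b_{cr}\psi_{cr,l}\,t_c=\gamma_0\iota_r+\sum_c\gamma_ca_{cr}t_c\qquad\text{at }\alpha_l .
\]
If $r$ is observed, coordinate $r$ shows that $x_{r,l}$ does not depend on $l$. Now switch one weight $b_{cr}$ and subtract:
\[
a_{cr}(b'_{cr}-b_{cr})\psi_{cr,l}\,t_c=\sum_{j\in\ch(r)}(\gamma'_j-\gamma_j)a_{jr}t_j\qquad\text{at }\alpha_l .
\]
By Lemma~\ref{l:transfer} the right side is identically parallel to $t_c$. By Lemma~\ref{l:path}(b) its terms with $j\ne c$ vanish. Hence $\psi_{cr,l}$ does not depend on $l$.

Put $f_{r,l}=(x_{r,1}-x_{r,l})/2$, which is zero for observed $r$. We have shown that $x_{cr,l}=x_{cr,1}+f_{r,l}-f_{c,l}$. So $\dot A,\dot U$ have the form \eqref{eq:triv}, with $F_r=\diag_l(f_{r,l})$, $\kappa_{cr}=x_{cr,1}$ and $\kappa_r=x_{r,1}$. This proves the first assertion.

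\textbf{Step 5: the kernel.} If $M=0$, we may now assume that $\dot\theta$ is temporal. Lemma~\ref{l:transfer} gives $M_s=0$ for all $s$, and Lemma~\ref{l:rest}(b) shows that $\dot\theta$ is trivial. Near $\theta_0$ the dimension of the kernel cannot increase. The kernel always contains the trivial directions, whose codimension is $d(\G)$ by Lemma~\ref{l:gen}(a). The second assertion follows. \qed

\subsection{Proof of Lemma~\ref{l:nodes}}\label{a:nodes}

Varying $V_s$ shows that $W_s\subset\calT_\theta$. At $\theta_0$, a relation $\sum_sT_s(U_s\otimes S_s)T_s^T=0$ gives $\bt_sS_s\bt_s^T=0$ by Lemma~\ref{l:transfer}, and so $S_s=0$. Hence the sum is direct near $\theta_0$.

We now classify the low-rank matrices at $\theta_0$, and then show that no others appear nearby. The equations for low rank have extra solutions to first order. Step 2 describes them, and Step 3 shows that they fail at second order.

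\textbf{Step 1: low rank at $\theta_0$.} Let $0\ne M\in\calT_{\theta_0}$ have rank at most $L$. It is temporal by Lemma~\ref{l:rigid}, and $\sum_l\operatorname{rank}M(\alpha_l)\le L$. By Lemma~\ref{l:transfer} at most $2n$ of the $M(\alpha_l)$ are zero. So at most $2n$ of them have rank two or more. Each $2\times2$ minor of $M(\alpha)$ involves at most $8n$ numbers and vanishes at $L-2n>8n$ or more of the $\alpha_l$. Hence $\sum_su_sM_s$ has rank one over $\F(u)$. The nonzero $M_s$ therefore have rank one and a common range.

Since $M_s$ vanishes modulo $\ran\bt_s$, this range lies in $\ran\bt_s$ whenever $M_s\neq0$. By \eqref{eq:disj}, only one $M_s$ is nonzero. By Lemma~\ref{l:rest}(c) it equals $\bt_szz^T\bt_s^T$ for a constant $z$. Thus $M=\nu_s(z)$.

\textbf{Step 2: first order.} Fix $s$ and $z\ne0$. Put $Q=T_s(I\otimes z)$, so that $\nu_s(z)=QU_sQ^T$. Let $\calK(\theta,z)$ consist of the elements of $\calT_\theta$ that vanish modulo $\ran Q$. By \eqref{eq:T}, it contains the images of the following directions, where $y\in\C^K$:
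\begin{itemize}
\item[(i)] $\dot V_s=z\odot y$;
\item[(ii)] $\dot B_{sr}=zy^T$, for a parent $r$ of $s$;
\item[(iii)] $\dot B_{cs}=yz^TV_s^{-1}$, for a child $c$ of $s$, provided that $s$ is a source.
\end{itemize}
We claim that these images span $\calK(\theta_0,z)$.

Let $X\in\calK(\theta_0,z)$. It has rank at most $2L$, so it comes from a temporal direction, for which we use the notation \eqref{eq:der}. Put $\tau=\bt_sz$. Each $X(\alpha_l)$ vanishes modulo $\tau(\alpha_l)$. Choose a nonzero coordinate of $\tau$ and label it $0$. The annihilator of $\tau$ is spanned by the vectors $\omega_i=\tau_0e_i-\tau_ie_0$. Each equation $\omega_i^TX\omega_j=0$ involves at most four entries of $X$ and three of $z$, hence at most $8n+3$ numbers. By Lemma~\ref{l:transfer} it holds identically. Therefore
\[
X_r=\bw_r\odot\bt_r=\tau\odot\eta_r\qquad\text{for some }\eta_r\in\F^{mK},\text{ for every }r.
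\]

Let $r\ne s$. Reducing modulo $\ran\bt_r$ and using \eqref{eq:disj} gives $\eta_r=\bt_r\lambda$ for some $\lambda\in\F^K$. Hence $\bw_r=\tau\lambda^T+\bt_r\Lambda$ with $\Lambda$ skew-symmetric over $\F$. In blocks,
\[
w_r^{kk'}=z_k\lambda_{k'}t_s^k+\Lambda_{kk'}t_r^k\in\calP_r .
\]
We check that $\Lambda$ is constant. If $z_k=0$, then $\Lambda_{kk'}$ is constant by Lemma~\ref{l:path}(a). The case $z_{k'}=0$ follows by skew-symmetry. If $z_{k'}\ne0$, the block $(k',k')$ gives $\lambda_{k'}\in\calP_{r\to s}$. Then $\Lambda_{kk'}t_r^k\in\calP_r$, and again $\Lambda_{kk'}$ is constant.

It follows that $\dot\bt_r=\bt_r\Gamma_r+\tau\mu_r^T$, where $\Gamma_r$ is constant and the entries of $\mu_r$ lie in $\calP_{r\to s}$. If $r$ is observed, coordinate $r$ shows that $\Gamma_r=0$. After subtracting a trivial direction, we may assume that $\dot\bt_r=\tau\mu_r^T$ for all $r\ne s$.

For $r\ne s$, either $\mu_r=0$ or $r$ is a proper ancestor of $s$. In the second case $\tau$ is free of the variables $a_{cr}$. In both cases the coefficient of $a_{cr}$ in \eqref{eq:der} gives
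\begin{equation}\label{eq:coef}
\bt_c\dot B_{cr}+\dot\bt_cB_{cr}=\tau\mu_{cr}^T\qquad(r\ne s),
\end{equation}
where the entries of $\mu_{cr}$ lie in $\calP_{c\to s}$. If also $c\ne s$, then \eqref{eq:disj} forces $\dot B_{cr}=0$. For the edges at $s$, note that $\dot\bt_c=0$ for every child $c$ of $s$. There are two cases.

\emph{The node $s$ has a parent $r$.} The vector $\mu_{sr}$ is constant, so \eqref{eq:coef} gives $\dot\bt_s=\bt_s\Gamma_s$ with $\Gamma_s$ constant. If $s$ is observed, then $\Gamma_s=0$. Subtract the corresponding trivial direction, so that $\dot\bt_s=0$. Then $\dot B_{cs}=0$ for all children $c$, and $\dot B_{sr}=z\mu_{sr}^T$ for all parents $r$. These are directions of type (ii).

\emph{The node $s$ is a source.} Since $(\bw_s-\eta_sz^T)\odot\bt_s=0$, we have $\dot\bt_sV_s\omega\in\ran\bt_s$ for every $\omega\in\C^K$ with $z^T\omega=0$. By Lemma~\ref{l:path}(a) there is a constant $\Gamma_s$, zero if $s$ is observed, with $\dot\bt_sV_s\omega=\bt_s\Gamma_sV_s\omega$ for all these $\omega$. Subtract the corresponding trivial direction. The coefficient of $a_{cs}$ then gives $\dot B_{cs}V_s\omega=0$, so $\dot B_{cs}$ is of type (iii).

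After subtracting directions of types (ii) and (iii), we have $\dot B=0$ and $X_r=\bt_r\dot V_r\bt_r^T$. These matrices vanish modulo $\tau$ only if $\dot V_r=0$ for $r\ne s$ and $\dot V_s$ is of type (i). This proves the claim.

By Lemma~\ref{l:rigid}, $\calT_\theta$ varies continuously near $\theta_0$. So $\dim\calK$ is upper semicontinuous. The dimension of the span of the images of (i)--(iii) is lower semicontinuous. The claim therefore implies that
\begin{equation}\label{eq:const}
\dim\calK\text{ is constant in a neighbourhood of }(\theta_0,z).
\end{equation}

\textbf{Step 3: second order.} Let $X=Q\odot Y\in\calK(\theta_0,z)$. Suppose that $R-YU_s^{-1}Y^T$ vanishes modulo $\ran Q$ for some $R\in\calT_{\theta_0}$. We show that $X$ comes from a direction of type (i).

The matrix $R$ has rank at most $3L$, so it is temporal. Put $\eta=\sum_ru_r\eta_r$. The hypothesis gives that $u_sR(\alpha)-\eta\eta^T$ vanishes modulo $\tau$ at each $\alpha_l$. Equivalently, at each $\alpha_l$,
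\[
u_s\tau_0^2\,\omega_i^TR\,\omega_j=(\omega_i^TXe_0)(\omega_j^TXe_0)\qquad\text{for all }i,j .
\]
Each equation involves at most seven entries of $R,X$ and three of $z$. Since $14n+3<L$, it holds identically.

Setting $u_s=0$ gives $\eta_r\in\F\tau$ for $r\ne s$. As $\eta_r\in\ran\bt_r$, \eqref{eq:disj} gives $\eta_r=0$. The coefficient of $u_s^2$ shows that $R_s-\eta_s\eta_s^T$ vanishes modulo $\tau$, and hence modulo $\ran\bt_s$. So does $R_s$, and therefore $\eta_s\in\ran\bt_s$. By Lemma~\ref{l:rest}(c), $X_s=\bt_sS\bt_s^T$ with $S$ constant. Since $X_s$ vanishes modulo $\tau$, we have $S=z\odot y$ for some $y$.

\textbf{Step 4: nearby parameters.} Suppose that $\theta_i\to\theta_0$, and that $M_i\in\calT_{\theta_i}$ has norm one and rank at most $L$ but is not of the stated form. Pass to a convergent subsequence. By Step 1 its limit is $\nu_s(z)$ at $\theta_0$, for some $s$ and some $z\ne0$.

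At $\theta_i$, choose $z_i$ to minimize $\|M_i-\nu_s(z_i)\|_F$. The minimum exists because $T_s$ is injective. With suitable signs, $z_i\to z$. Put $\Delta_i=M_i-\nu_s(z_i)\in\calT_{\theta_i}$ and $\epsilon_i=\|\Delta_i\|_F$, so that $0<\epsilon_i\to0$. Along a subsequence, $\Delta_i/\epsilon_i$ tends to a unit vector $X\in\calT_{\theta_0}$. By minimality, $X$ is Hermitian-orthogonal to the images of all directions of type (i).

Complete the columns of $Q=Q(\theta_i,z_i)$ to a basis by fixed vectors, and write symmetric tensors in this basis. Dropping the index on $\Delta_i$, we have
\[
M_i=\begin{pmatrix}U_s+\Delta_{11}&\Delta_{12}\\ \Delta_{21}&\Delta_{22}\end{pmatrix},\qquad \Delta_{22}=\Delta_{21}(U_s+\Delta_{11})^{-1}\Delta_{12},
\]
where the second equation holds because the rank is at most $L$. Hence $X_{22}=0$, and $\Delta_{22}/\epsilon_i^2\to X_{21}U_s^{-1}X_{12}$.

The map that takes an element of $\calT_\theta$ to its $(2,2)$ block has kernel $\calK$. By \eqref{eq:const} it has constant rank, so its image varies continuously. Thus $X_{21}U_s^{-1}X_{12}=R_{22}$ for some $R\in\calT_{\theta_0}$. This is the hypothesis of Step 3. So $X$ is of type (i) and is orthogonal to itself, a contradiction. \qed

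\subsection{Proof of Lemma~\ref{l:edges}}\label{a:edges}

(a) If $i$ is a source with child $j$, the direction $\dot B_{ji}=E_{12}V_i^{-1}$ shows that $A_{ji}U_i\in\calZ_{ji}$. By Lemma~\ref{l:rigid}, the kernel of $d\Psi_\theta$ near $\theta_0$ consists of the trivial directions. So $d\Psi_\theta$ has constant rank there, and $\dim\calZ_{ji}$ is upper semicontinuous. It therefore suffices to prove the statement at $\theta_0$.

Let $0\ne Z\in\calZ_{ji}(\theta_0)$. In position $i$, the block between the cells $(l,1)$ and $(l',2)$ is $Z_{ll'}\,t_j^1(\alpha_l)\,t_i^2(\alpha_{l'})^T$. In a tangent vector this block vanishes for $l\ne l'$, so $Z$ is diagonal. For $l=l'$ only the temporal part of a direction contributes. Lemma~\ref{l:transfer} gives
\[
M_r^{12}=0\quad(r\ne i),\qquad M_i^{12}=\varphi\,t_j^1(t_i^2)^T,\qquad Z_{ll}=(u_i\varphi)(\alpha_l),
\]
for some nonzero $\varphi\in\F$. By Lemma~\ref{l:rest}(b), every $r\ne i$ is at rest for $(1,2)$. The middle equation forces $w_i^{21}=\gamma t_i^2$, where $\gamma$ is constant by Lemma~\ref{l:path}(a). It then gives
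\[
\varphi\,t_j^1=w_i^{12}+\gamma t_i^1 .
\]
Since $t_i^1$ and $t_j^1$ are not parallel, $i$ is not at rest. By Lemma~\ref{l:rest}(a), $i$ has no parent. Its children are at rest, so
\[
\varphi\,t_j^1=\gamma_0\iota_i+\sum_{c\in\ch(i)}\gamma_ca_{ci}t_c^1
\]
with constant coefficients. As $i$ is a source, $t_j^1$ is free of the variables $a_{ci}$, and its coordinate $i$ is zero if $i$ is observed. Each term on the right is therefore parallel to $t_j^1$, and the first is zero. Lemma~\ref{l:path}(b) shows that $j\in\ch(i)$ and $\varphi=\gamma_ja_{ji}$. Thus $Z=\gamma_jA_{ji}U_i$.

(b) At $\theta_0$, an element of the kernel satisfies $\sum_ca_{cs}X_c[k,k']\,t_c^k=0$ at every $\alpha_l$. By Lemma~\ref{l:transfer} this holds identically, so all $X_c$ vanish. Injectivity is an open condition. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{a:main}

We prove part (a) for complex generic $\theta$ and $\theta'$, with complex $g_s$. When both parameters are real, the relation $T'_s=T_sg_s$ makes $g_s$ real, and a real Kronecker product has real factors.

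\textbf{Matching the nodes.} By Lemma~\ref{l:gen}(c), the two models have the same tangent space $\calT_\theta$. For a node $s'$ of $\G'$, the matrices $\nu'_{s'}(z)$ lie in this space and have rank at most $L$. They form an irreducible set. By Lemma~\ref{l:nodes} they all lie in one $W_s$, and comparing dimensions gives $W'_{s'}=W_s$.

The ranges of the matrices in $W'_{s'}$ span $\ran T'_{s'}$. By Lemma~\ref{l:gen}(b), the map $s'\mapsto s$ is therefore injective. Now $\sum_{s'}\Sigma'_{s'}=\sum_s\Sigma_s$, the sum of the $W_s$ is direct, and no $\Sigma_s$ is zero. So the map is a bijection. Using it to identify the nodes, we have $\Sigma'_s=\Sigma_s$.

The ranges of $T'_s$ and $T_s$ agree, so $T'_s=T_sg_s$ with $g_s$ invertible, and $\Omega_s=g_s\Omega'_sg_s^T$. Congruence by $g_s$ maps $\{U'_s\otimes S:S=S^T\}$ onto $\{U_s\otimes S:S=S^T\}$. In either space, the quotients $XY^{-1}$ generate the algebra $I\otimes\C^{K\times K}$. So $g_s$ normalizes this algebra. Its automorphisms are inner and its commutant is $\C^{L\times L}\otimes I$. Hence $g_s=f_s\otimes h_s$.

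\textbf{Matching the edges.} Since $\Psi(\theta)=\Psi'(\theta')$, the differentials of $\Psi$ and $\Psi'$ have the same image, by Lemma~\ref{l:gen}(c). Let $i$ be a source of $\G'$, and let $j$ be a child of $i$ in $\G'$. The direction $\dot B'_{ji}=h_j^{-1}E_{12}h_i^{-T}(V'_i)^{-1}$ shows that
\[
f_jA'_{ji}U'_if_i^T\in\calZ_{ji}(\theta).
\]
By Lemma~\ref{l:edges}(a), $i$ is a source of $\G$ with child $j$. Since $f_iU'_if_i^T$ is proportional to $U_i$, the same lemma shows that $f_jA'_{ji}f_i^{-1}$ is proportional to $A_{ji}$.

By Lemma~\ref{l:gen}(b), $\Sigma_i$ is the only summand with a nonzero $(o,o)$ block if and only if $i$ is the observed node $o$ and is a source. This criterion is the same in both models. It also covers a childless source of $\G'$, which must be observed. Thus $i$ is a source of both graphs, and is either hidden in both or the same observed node in both.

Delete $i$ from both graphs. The remaining graphs are reduced, their parameters are generic, and Condition~\ref{c:size} persists for $\G$. The other matrices $T_s,\Sigma_s$ lose only zero blocks. By induction, the bijection fixes the observed nodes, $\mathcal E'\subset\mathcal E$, and the proportionality holds on every edge of $\mathcal E'$.

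\textbf{Matching the coefficients.} For observed $o$, block $o$ of both $T_o$ and $T'_o$ is $I$, so $g_o=I$. Replace $\theta'$ by an equivalent parameter for which $T'_s=T_s$, $\Omega'_s=\Omega_s$, and $A'_{cs}=A_{cs}$ on $\mathcal E'$. Put $B'_{cs}=0$ on $\mathcal E\setminus\mathcal E'$. Subtracting the two recursions \eqref{eq:T} gives
\[
\sum_{c\in\ch(s)}T_c\{A_{cs}\otimes(B_{cs}-B'_{cs})\}=0 .
\]
By Lemma~\ref{l:edges}(b), $B'_{cs}=B_{cs}$. In particular $\mathcal E'=\mathcal E$. This proves (a).

\textbf{Part (b).} Let $\calX_\G$ be the Zariski closure of the image of $\Sigma_\G$. At first assume only that $\Sigma\in\calX_{\G'}$ and $d(\G')\le d(\G)$. Since $\theta$ is generic, $\calX_\G\subset\calX_{\G'}$. Both varieties are irreducible. By Lemmas~\ref{l:rigid} and~\ref{l:gen}(a),
\[
\dim\calX_{\G'}\le d(\G')\le d(\G)=\dim\calX_\G ,
\]
so they coincide. By Lemma~\ref{l:gen}(d), the fibre $\Sigma_{\G'}^{-1}(\Sigma)$ is nonempty and its generic parameters are dense in it. By (a), each of them is equivalent to $\theta$. In particular,
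\begin{equation}\label{eq:closure}
\Sigma\in\calX_{\G'}\ \text{ and }\ d(\G')\le d(\G)\quad\Longrightarrow\quad\G'=\G\ \text{ up to the names of the hidden nodes}.
\end{equation}

The given $\theta'$ is thus a limit of parameters $\theta^{(i)}$ equivalent to $\theta$. Along a subsequence they use the same renaming, with matrices $g_s^{(i)}$. Proceed in reverse topological order. A hidden node $s$ has a child $c$, and $g_s^{(i)}=C_{cs}^{-1}g_c^{(i)}C_{cs}^{(i)}$. Hence every $g_s^{(i)}$ converges to a Kronecker product $g_s$. The limiting equation $\Omega_s=g_s\Omega'_sg_s^T$ shows that $g_s$ is invertible. So $\theta'$ is equivalent to $\theta$. \qed

\subsection{Proofs of Propositions~\ref{prop:obs} and~\ref{prop:nec}}\label{a:props}

\begin{proof}[Proof of Proposition~\ref{prop:obs}]
Let $\pi$ be a topological order of the competing model. Its edge matrices are the coefficients in the regression of each node on its predecessors in $\pi$. These coefficients are rational functions of $\theta$ over $\Q$, defined at every admissible point. Being a Kronecker product is a polynomial condition. It holds at the generic $\theta$, so it holds at all admissible parameters of $\G$.

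Suppose that $\pi$ reverses an edge $i\to j$ of $\G$. Take identity noise and set all other edges to zero. Let $A_{ji}$ and $B_{ji}$ be diagonal, both with entries $1,2,0,\dots,0$. The coefficient of $x_j$ in the regression of $x_i$ is then diagonal, with entry $lk/(1+l^2k^2)$ in cell $(l,k)$ for $l,k\le2$. A Kronecker product would require $\frac12\cdot\frac4{17}=(\frac25)^2$, which is false. So $\pi$ is a topological order of $\G$, and the regressions return the true coefficients and noise covariances.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
A childless hidden node $h$ has $T_h=0$, which gives the first statement.

(a) Let $c$ be the only child of the hidden node $h$. Put $\tilde U=A_{ch}U_hA_{ch}^T$ and $\tilde V=B_{ch}V_hB_{ch}^T$. Then $\Sigma_h+\Sigma_c=T_c(\tilde U\otimes\tilde V+U_c\otimes V_c)T_c^T$, and
\[
\tilde U\otimes\tilde V+U_c\otimes V_c=(\tilde U+\epsilon U_c)\otimes\tilde V+U_c\otimes(V_c-\epsilon\tilde V).
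\]
For small $\epsilon$ this defines admissible values of $U_h$ and $V_c$ with the same $\Sigma$. The node $c$ has a path to an observed node, so $T_c\ne0$ and $\Sigma_c$ takes infinitely many values. An equivalence class has only finitely many summands, so infinitely many classes occur.

(b) In a reduced graph $|\mathcal E|\ge2H$, so \eqref{eq:d} gives
\begin{equation}\label{eq:dlow}
d(\G)\ge nK^2/2 .
\end{equation}
If $2m^2L^2<n$, this exceeds the number of entries of $\Sigma$. Near the generic $\theta$, the real fibre is a manifold. Its dimension is larger than that of any equivalence class of nearby parameters, by Lemma~\ref{l:gen}(a). So it meets infinitely many classes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}\label{a:cons}

The true model has score $\lambda_Nd(\G)+O_p(1/N)$. Every graph with larger $d$ has score at least $\lambda_N\{d(\G)+1\}$. Since $N\lambda_N\to\infty$, all these graphs are excluded with probability tending to one.

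By \eqref{eq:dlow}, only finitely many reduced graphs have $d(\G')\le d(\G)$. By \eqref{eq:closure}, for each of them other than $\G$, the closed set $\calX_{\G'}$ is at a positive distance from $\Sigma$. Since $\lambda_N\to0$, these graphs are excluded as well. So $\hat\G=\G$ with probability tending to one, and comparing scores gives $\Sigma_\G(\hat\theta)-\Sigma=O_p(N^{-1/2})$.

Let $f(\theta)$ be an entry of $C_{cs}$ or $T_s$, with $c$ and $s$ observed. A field automorphism of $\C$ that fixes the entries of $\Sigma$ maps $\theta$ to a generic parameter with the same covariance. By the complex form of Theorem~\ref{thm:main}(a), it fixes $f(\theta)$. Hence $f(\theta)$ lies in the field $\Q(\Sigma)$. That is, $q(\Sigma)f(\theta)=p(\Sigma)$ for polynomials $p,q$ over $\Q$ with $q(\Sigma)\ne0$. Since $\theta$ is generic, this equation holds for all parameters. Thus $f(\hat\theta)=(p/q)(\Sigma_\G(\hat\theta))$ with probability tending to one. The function $p/q$ is smooth near $\Sigma$, and the rate follows. \qed

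\section{Minor lemmas}\label{a:minor}

The first lemma is a version of the test-sequence principle of \citet{heintz}.

\begin{lemma}\label{l:transfer}
Let $\Bbbk$ be the field generated by the coordinates of all the $\beta^{(i)}$ and by $r$ further complex numbers. All but at most $r$ of the points $\alpha_l$ have coordinates that are algebraically independent over $\Bbbk$. In particular, a polynomial over $\Bbbk$ that vanishes at more than $r$ of the $\alpha_l$ is zero. The same holds with the $\alpha_l$ and the $\beta^{(i)}$ exchanged.
\end{lemma}
\begin{proof}
Suppose that $r+1$ of the points fail. Over the field generated by the $\beta^{(i)}$, their $(r+1)n$ coordinates then have transcendence degree at most $r+(r+1)(n-1)<(r+1)n$. This contradicts their independence.
\end{proof}

\begin{lemma}\label{l:path}
Let $\G$ be reduced and let all $b_{cs}$ be nonzero.

(a) $t_s\ne0$. For $\lambda\in\F$, we have $\lambda t_s\in\calP_r$ if and only if $\lambda\in\calP_{r\to s}$.

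(b) If $r\ne s$, then $t_r$ and $t_s$ are not parallel.

(c) Changing one weight $b_{cs}$ changes $t_s$ to a vector that is not parallel to it.
\end{lemma}
\begin{proof}
Every node has a path to an observed node, so $t_s\ne0$. We first prove, in reverse topological order of $s$, that
\[
(*)\qquad\text{if there is no path from $r$ to $s$, then no nonzero $w\in\calP_r$ is parallel to $t_s$.}
\]
If $s$ is observed, coordinate $s$ is $1$ in $t_s$ and $0$ in $w$. Let $s$ be hidden. The vector $w$ is free of the variables $a_{cs}$, so $w\wedge t_s=0$ implies $w\wedge t_c=0$ for all children $c$. Then two children have parallel vectors, contrary to $(*)$ for the earlier of them.

Statement $(*)$ gives (b). It also gives (c), because the change in $t_s$ is a nonzero multiple of $t_c$. In (a), the ``if'' part is concatenation of paths. For the converse, $(*)$ settles the case with no path from $r$ to $s$.

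Next let $r=s$. If $s$ is observed, coordinate $s$ shows that $\lambda$ is constant. If $s$ is hidden, write $\lambda t_s=\sum_ca_{cs}b_{cs}w_c$ with $w_c\in\calP_c$, and take the exterior product with $t_s$. The coefficient of $a_{cs}^2$ gives $w_c\wedge t_c=0$. By induction, $w_c=\gamma_ct_c$ with $\gamma_c$ constant. The coefficient of $a_{cs}a_{c's}$ gives $(\gamma_c-\gamma_{c'})\,t_c\wedge t_{c'}=0$. By (b) all $\gamma_c$ are equal, and $\lambda$ is their common value.

Finally let $r$ be a proper ancestor of $s$. Write $\lambda t_s=\gamma\iota_r+\sum_ca_{cr}w_c$ with $w_c\in\calP_c$. The first term vanishes, as coordinate $r$ shows when $r$ is observed. Since $t_s$ is free of the $a_{cr}$, each $w_c$ equals $\lambda_ct_s$ for some $\lambda_c$. By induction $\lambda_c\in\calP_{c\to s}$, and so $\lambda=\sum_ca_{cr}\lambda_c\in\calP_{r\to s}$.
\end{proof}

In the setting of \eqref{eq:der}, say that $s$ is \emph{at rest} for $(k,k')$ if $\dot t_s^{kk'}$ is parallel to $t_s^k$. The next lemma holds for every $K\ge1$ and all invertible diagonal $B_{cs},V_s$.

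\begin{lemma}\label{l:rest}
Let $\G$ be reduced.

(a) If $s$ is at rest for $(k,k')$, then $\dot t_s^{kk'}=\gamma_s^{kk'}t_s^k$ for a constant $\gamma_s^{kk'}$, which is zero if $s$ is observed. Every child of $s$ is then at rest for $(k,k')$.

(b) If $M_s^{kk'}=0$, then $s$ is at rest for $(k,k')$ and $(k',k)$. If this holds for all $s$, then the $(k,k')$ and $(k',k)$ entries of $\dot B,\dot V$ have the form \eqref{eq:triv}, with $\Gamma_s[k,k']=\gamma_s^{kk'}$, $\Gamma_s[k',k]=\gamma_s^{k'k}$ and $\kappa=0$.

(c) If $\ran M_s\subset\ran\bt_s$, then $M_s=\bt_sS\bt_s^T$ with $S$ constant.
\end{lemma}
\begin{proof}
(a) The multiplier is constant by Lemma~\ref{l:path}(a). For observed $s$ it is zero, because coordinate $s$ of $\dot t_s^{kk'}$ is zero. The coefficient of $a_{cs}$ in \eqref{eq:der} gives
\[
\dot B_{cs}[k,k']\,t_c^k+b_{cs}^{k'}\dot t_c^{kk'}=\gamma_s^{kk'}b_{cs}^kt_c^k .
\]
So $c$ is at rest, and $\dot B_{cs}[k,k']=b_{cs}^k\gamma_s^{kk'}-\gamma_c^{kk'}b_{cs}^{k'}$.

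(b) The equation $M_s^{kk'}=0$ makes $w_s^{kk'}$ parallel to $t_s^k$, and $w_s^{k'k}$ parallel to $t_s^{k'}$. So $s$ is at rest for both pairs. The same equation then reads $\dot V_s[k,k']=-\gamma_s^{kk'}v_s^{k'}-v_s^k\gamma_s^{k'k}$. Together with the formula in (a), this is \eqref{eq:triv}.

(c) If $\omega$ annihilates $\ran\bt_s$, then $0=\omega^TM_s=\omega^T\bw_s\bt_s^T$, so $\omega^T\bw_s=0$. Hence each $w_s^{kk'}$ is parallel to $t_s^k$. By Lemma~\ref{l:path}(a) it is a constant multiple of $t_s^k$.
\end{proof}

\begin{lemma}\label{l:gen}
Let $\G$ be reduced, with $L$ and $K$ arbitrary.

(a) If all factors of $\theta$ are invertible, the trivial directions have codimension $d(\G)$.

(b) For generic $\theta$, each $T_s$ is injective, and $\ran T_r\cap\ran T_s=0$ for $r\ne s$. The $(o,o)$ block of $\Sigma_s$ is nonzero if and only if $s=o$ or $s$ is an ancestor of $o$.

Now let $f,f'$ be polynomial maps over $\Q$, and let $\theta$ be generic.

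(c) If $\theta'$ is generic and $f(\theta)=f'(\theta')$, then $df_\theta$ and $df'_{\theta'}$ have the same image.

(d) If the images of $f$ and $f'$ have the same Zariski closure, then the fibre of $f'$ over $f(\theta)$ is nonempty, and generic parameters are dense in it in the Euclidean topology.
\end{lemma}
\begin{proof}
(a) Formula \eqref{eq:triv} has $H(L^2+K^2)+n$ free entries. Suppose that it gives the zero direction. Induction in reverse topological order shows that $F_s=\gamma_sI$ and $\Gamma_s=-\gamma_sI$ for scalars $\gamma_s$. These scalars are arbitrary at hidden nodes, and they determine the $\kappa$. So the trivial directions have dimension $H(L^2+K^2-1)+n$. Subtracting this from the number of entries of $\theta$ gives \eqref{eq:d}.

(b) The $(o,o)$ block vanishes when there is no path from $s$ to $o$. The other assertions say that certain minors or entries are nonzero. By Lemma~\ref{l:path} they hold when the factors are diagonal with algebraically independent entries. Hence they hold at generic points.

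(c) The ideal of the closure of the image of $f$ is generated by the polynomials over $\Q$ that vanish at $f(\theta)$. So the two closures agree. By generic smoothness in characteristic zero, both differentials map onto the tangent space of this variety at $f(\theta)$.

(d) The point $f(\theta)$ is generic in the common closure. Over the field $\Q(f(\theta))$, the coordinate ring of the fibre is therefore a nonzero localization of the polynomial ring over $\Q$ in the arguments of $f'$. A nonzero polynomial over $\Q$ is not a zero divisor in this ring, and this remains true after extending scalars to $\C$. So it vanishes identically on no component of the complex fibre. There are countably many such polynomials, and Baire's theorem gives the density.
\end{proof}

\end{document}
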